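\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\gap}{\operatorname{gap}}

\title{The Largest Gaps in Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the released margins of a contingency table on $n$ binary
variables are those indexed by the cliques of a graph. We show that the
largest possible gap between the linear programming bound and the integer
bound on a cell, over all graphs and all tables, is $2^{\Theta(2^n/n)}$.
For a fixed number $d$ of levels per variable, the exponent is
$\Theta(d^n/n^{\log_2 d})$. The same estimates hold for the largest Markov
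degree and the largest Graver degree of a graphical model.
\end{abstract}

\section{Introduction}

An agency that publishes margins of a confidential table needs to know how
closely they pin down each cell. The exact range of a cell is found by
solving two integer programs, and a common shortcut is to solve their linear
relaxations instead. The worst error of this shortcut, for a given choice of
margins, is the integer programming gap of Ho\c{s}ten and Sturmfels
\cite{HS}. We study it for graphical models, in which the published margins
correspond to the cliques of a graph on the variables.

Sullivant \cite{Su} found hierarchical models on $n$ binary variables with
gap at least $2^{n-3}-1$, improving on the linear gaps that come from
\cite{DS}. He remarked that subdivision yields exponential gaps in graphical
models as well. Geiger, Meek and Sturmfels \cite{GMS} gave binary graphical
models whose Markov bases have exponential degree. The strongest earlier
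bounds we know of follow from the universality theorems of De Loera and Onn
for $3\times r\times c$ tables \cite{DO1,DO2}. If one applies these to a
chain of doublings, duplicates the three-level variable to make the model
graphical, and writes all levels in binary, one obtains gaps and Markov
degrees $2^{2^{\varepsilon n}}$ for some $\varepsilon>0$. Such tables cannot
give $\varepsilon>1/2$, as we explain in Section~\ref{sec:disc}.

We determine how far Sullivant's remark can be pushed, up to a constant
factor in the exponent.

\begin{thm}\label{thm:main}
Fix $d\ge 2$. Consider any one of the following four quantities: the gap for
lower bounds on a cell, the gap for upper bounds, the Markov degree, and the
Graver degree. Let $\Phi(n)$ be its maximum over all graphical models on $n$
variables with $d$ levels each. There is a constant $C_d$ such that, for all
$n\ge 16$,
\[
 d^{-13}\,\frac{d^n}{n^{\log_2 d}}\;\le\;\log_2\Phi(n)\;\le\;
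 C_d\,\frac{d^n}{n^{\log_2 d}} .
\]
In particular, $\Phi(n)=2^{\Theta(2^n/n)}$ for binary variables.
\end{thm}

In our examples the margins determine the entire table. The method is
already effective for small $n$. On $16$ binary variables it gives a
graphical model with gap at least $2^{32}-1$, where the bound of \cite{Su}
for hierarchical models is $8191$.

The denominator in Theorem~\ref{thm:main} arises as follows. We chain
together many copies of the four-variable example of \cite{Su}, each of
which doubles a number. Most variables serve as the address of a copy, and
the others are switches that connect the copies. Each new switch allows us
to double the length of the address. About $\log_2 n$ switches therefore
suffice, leaving room for about $d^{\,n-\log_2 n}$ copies. The upper bound
shows that no graph avoids this loss.

Section~2 fixes notation and reduces the upper bound to a statement about
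circuits. Section~3 contains the construction, and Section~4 proves that it
is optimal. Section~5 discusses consequences and limitations.

\section{Graphical Models, Circuits, and Graver Bases}

Let $G$ be a graph on a set $V$ of $n$ variables, and let
$D=\{0,\dots,d-1\}$. A \emph{cell} is an element of $D^V$, and a
\emph{table} is a real vector indexed by the cells. For a clique $Q$ of $G$,
possibly empty, and $a\in D^Q$, let $\chi_{Q,a}$ be the indicator vector of
the set of cells whose restriction to $Q$ is $a$. Let $A_G$ be the matrix
with rows $\chi_{Q,a}$. Then $A_Gu$ lists the clique margins of the table
$u$. See \cite{L} for the statistical background.

Given a nonnegative integer table $u$, consider the polytope
\[
 P(u)=\{v\ge 0 : A_Gv=A_Gu\}.
\]
The integer bounds on a cell are the minimum and maximum of that coordinate
over the integer points of $P(u)$. The linear programming bounds are its
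minimum and maximum over all of $P(u)$. We write $\gap_-(G)$ for the largest
difference between the two minima, over all $u$ and all cells, and
$\gap_+(G)$ for the largest difference between the two maxima.

A \emph{move} is a nonzero integer vector $g=g^+-g^-$ in $\ker A_G$, and its
\emph{degree} is $\|g^+\|_1=\|g\|_1/2$. A \emph{Markov basis} is a set of
moves whose addition and subtraction connect the integer points of every
$P(u)$. The \emph{Graver basis} consists of the moves $g$ for which no other
move $h$ has $h^+\le g^+$ and $h^-\le g^-$. The \emph{Graver degree} is the
largest degree of such a move. The \emph{Markov degree} is the least $m$ for
which the moves of degree at most $m$ form a Markov basis. The Graver basis
is a Markov basis, so the Markov degree is at most the Graver degree.

\begin{defn}
A \emph{circuit} of an integer matrix $A$ is a nonzero integer vector in
$\ker A$ with inclusion-minimal support and relatively prime entries. Let
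$\kappa(A)$ be the largest $1$-norm of a circuit, with $\kappa(A)=1$ if
$\ker A=0$.
\end{defn}

The number $\kappa(A)$ depends only on the row space of $A$, and it equals
$1$ if $A$ has no rows. If $A$ has $N$ columns, then every rational
$z\in\ker A$ is a positive combination of at most $N$ circuits whose nonzero
entries have the same signs as the corresponding entries of $z$
\cite[Chapter 4]{St}. This has the following standard consequence, whose
proof is the rounding argument of \cite{CGST}.

\begin{lemma}\label{lem:prox}
All four quantities in Theorem~\ref{thm:main} are at most $d^n\kappa(A_G)$.
\end{lemma}

\begin{proof}
Let $v$ be a vertex of $P(u)$, and write $v-u=\sum\lambda_ig_i$ as above.
The integer table $u+\sum\lfloor\lambda_i\rfloor g_i$ lies coordinatewise
between $u$ and $v$, so it belongs to $P(u)$. Its distance from $v$ in the
$1$-norm is at most $d^n\kappa(A_G)$. This bounds both gaps. If a Graver
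element is written as $\sum\lambda_ig_i$ in the same way, then either it is
one of the $g_i$ or all $\lambda_i<1$. This bounds both degrees.
\end{proof}

\section{The Construction}

The lower bound in Theorem~\ref{thm:main} follows from the next theorem,
because $\log_2(2^T-1)\ge T/2$ for $T\ge2$.

\begin{thm}\label{thm:lower}
Let $d\ge2$ and $n\ge13$. There are a graph $G$ on $n$ variables with $d$
levels, an integer $T\ge\max\{2,\,2d^{\,n-13}/n^{\log_2 d}\}$, and a
nonnegative integer table $u$ such that:
\begin{enumerate}
\item $u$ is the only integer point of $P(u)$;
\item some cell of $u$ equals $2^T-1$, and its linear programming bounds are
$0$ and $2(2^T-1)$;
\item every Markov basis of $A_G$ contains a move of degree $6(2^T-1)$.
\end{enumerate}
\end{thm}

We first describe the graphs. Given integers $m_0,\dots,m_L\ge0$, the graph
$G(m_0,\dots,m_L)$ has the following vertices:
\begin{itemize}
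\item six vertices $y_1,y_2,y_3,z_1,z_2,z_3$;
\item for each $j=0,\dots,L$, a set $V_j$ of $m_j$ \emph{address} vertices
and one \emph{switch} $s_j$.
\end{itemize}
The nonadjacent pairs are $y_iz_k$ for $i\ne k$, and $s_jv$ for $v\in V_j$.
All other pairs are adjacent. Thus the complement of the graph is a disjoint
union of a hexagon and $L+1$ stars.

We write a cell as $(y,z,x,s)$. Its address $x$ is a point of the grid
\[
 X=X_0\times\dots\times X_L,\qquad X_j=D^{V_j}.
\]
Let $x_{-j}$ denote $x$ with its $X_j$-coordinate omitted. A
\emph{$j$-line} is the set of all points of $X$ with a given value of
$x_{-j}$.

\begin{defn}
A \emph{clean path} in a grid is a sequence $x^1,\dots,x^T$ of distinct
points such that, for each $t<T$, the points $x^t$ and $x^{t+1}$ differ in
exactly one coordinate $j_t$, and the $j_t$-line through them contains no
other point of the sequence.
\end{defn}

\begin{prop}\label{prop:chain}
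If $X$ contains a clean path with $T$ points, then $G=G(m_0,\dots,m_L)$ and
a suitable table $u$ satisfy conclusions 1--3 of Theorem~\ref{thm:lower}.
\end{prop}

We place the four-variable move of \cite{Su} at each point of the path. Its
response variable is split into three copies $z_1,z_2,z_3$, in the spirit of
the subdivisions of \cite{DS,Su}. As in \cite{DO1}, zeros in the margins
will exclude all unwanted cells.

\begin{proof}
Put $\omega_t=000$ for even $t$ and $\omega_t=111$ for odd $t$. Let
$F_t\subset\{0,1\}^3$ consist of $\omega_{t-1}$, $\omega_t$, and the three
neighbors of $\omega_t$ in the cube. Define $f_t$ on $F_t$ by
\[
 f_t(\omega_{t-1})=1,\qquad f_t(\omega_t)=2,\qquad
 f_t(y)=-1\ \text{ otherwise}.
\]
The functions on $F_t$ with vanishing one-way margins are exactly the
multiples of $f_t$. Indeed, the value at each neighbor of $\omega_t$ must
cancel the value at $\omega_{t-1}$, and the five values must sum to zero.

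Let $e_0,\dots,e_L$ be the unit vectors in $D^{L+1}$. For $y\in F_t$ set
\[
 \sigma_t(y)=
 \begin{cases}
  e_{j_{t-1}} & \text{if } y=\omega_{t-1} \text{ and } t>1,\\
  e_{j_t} & \text{if } y=\omega_t \text{ and } t<T,\\
  0 & \text{otherwise.}
 \end{cases}
\]
Let $\Sigma$ be the set of the $10T$ cells
\[
 [t,y,\zeta]=\bigl(y,\ (\zeta,\zeta,\zeta),\ x^t,\ \sigma_t(y)\bigr),
 \qquad 1\le t\le T,\quad y\in F_t,\quad \zeta\in\{0,1\}.
\]
Define a table $g$ with support $\Sigma$ by
\[
 g[t,y,\zeta]=(-1)^\zeta(-2)^{t-1}f_t(y).
\]

\emph{Step 1: $g$ is a move.}
Let $g'$ be obtained by moving each entry of $g$ to the cell with the same
$y,z,x$ and with $s=0$. The maximal cliques on the first six vertices are
$\{y_1,y_2,y_3\}$, $\{z_1,z_2,z_3\}$ and the pairs $\{y_i,z_i\}$. The part
of $g'$ at any one address has zero margin on each of these. For the first
clique this is due to the sign $(-1)^\zeta$, and for the others it is due to
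the vanishing margins of $f_t$. Since $x$ and $s$ are constant on each such
part, $A_Gg'=0$.

For $t<T$ we have $g[t,\omega_t,\zeta]=-g[t+1,\omega_t,\zeta]$. Hence $g-g'$
is a combination of tables in which $y$ and $z$ are fixed and the entries
$+1,-1,-1,+1$ occur at
\[
 (x,s)=(x^t,e_j),\quad (x^{t+1},e_j),\quad (x^t,0),\quad (x^{t+1},0),
 \qquad j=j_t .
\]
Every clique omits either $s_j$ or all of $V_j$. In both cases these four
entries cancel in pairs in the margin. So $A_Gg=0$.

\emph{Step 2: if $u$ is supported in $\Sigma$, then so is every
$v\in P(u)$.}
We first observe:
\begin{quote}
$(*)$ Two cells of $\Sigma$ with the same $y$ and the same $x_{-j}$ have the
same $s_j$.
\end{quote}
To see this, suppose that one of them has $s_j=1$. Then for some $t<T$ we
have $j=j_t$ and $y=\omega_t$, and the address of that cell is $x^t$ or
$x^{t+1}$. The path is clean, so the address of the other cell is also $x^t$
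or $x^{t+1}$. Since $\sigma_t(\omega_t)=\sigma_{t+1}(\omega_t)=e_j$, it too
has $s_j=1$.

Now let $v$ be positive at $(y,z,x,s)$. On each clique, this cell must agree
with some cell of $\Sigma$. The clique of the variables $z$ shows that
$z=(\zeta,\zeta,\zeta)$ with $\zeta\in\{0,1\}$. The clique of the variables
$(y,x)$ shows that $x=x^t$ and $y\in F_t$ for some $t$. For each $j$, the
clique of the variables $(y,x_{-j},s_j)$ and $(*)$ show that $s_j$ is the
$j$th coordinate of $\sigma_t(y)$. So the cell is $[t,y,\zeta]$.

\emph{Step 3: every $w\in\ker A_G$ supported in $\Sigma$ is a multiple of
$g$.}
The margin on $(y,x)$ gives $w[t,y,1]=-w[t,y,0]$. The margins on
$(y_i,z_i,x)$ show that the function $y\mapsto w[t,y,0]$ has vanishing
one-way margins, so it equals $a_tf_t$ for some real $a_t$.

Fix $t<T$ and put $j=j_t$. Consider the entry of the margin on
$(z,x_{-j},s_j)$ at $(000,x^t_{-j},1)$. Because the path is clean, only the
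addresses $x^t$ and $x^{t+1}$ contribute, and the steps just before and
after step $t$ have directions other than $j$. The entry is therefore
\[
 w[t,\omega_t,0]+w[t+1,\omega_t,0]=2a_t+a_{t+1}.
\]
It follows that $a_{t+1}=-2a_t$, and so $w=a_1g$.

\emph{Step 4: the table.}
At the two cells $[T,\omega_T,0]$ and $[T,\omega_T,1]$, the entries of $g$
are $2^T$ and $-2^T$ in some order. Let $u$ be obtained from $g^++g^-$ by
subtracting $1$ at both cells. By Steps 1--3,
\[
 P(u)=\{u+\lambda g : |\lambda|\le 1-2^{-T}\}.
\]
Since $g[1,\omega_0,0]=1$, an integer point has integral $\lambda$, and hence
$\lambda=0$. The cell $[T,\omega_T,0]$ equals $2^T-1$ in $u$, and it ranges
from $0$ to $2(2^T-1)$ on $P(u)$. This proves conclusions 1 and 2.

Likewise $P(g^+)=\{g^+-\lambda g:0\le\lambda\le1\}$, and its only integer
points are $g^+$ and $g^-$. Every Markov basis therefore contains $g$ or
$-g$. The degree of $g$ is $\sum_t 2^{t-1}\|f_t\|_1=6(2^T-1)$.
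\end{proof}

For example, take $d=2$ and $G(1,1,1,1,1)$, which has $16$ vertices. Every
line of $X=\{0,1\}^5$ has two points, so a Gray code is a clean path with
$T=32$. This is the example from the introduction.

That example spends one switch on each address variable. To use fewer
switches, we need long clean paths in grids with few factors and very long
sides. We build them inductively, keeping a large supply of possible
endpoints. Call a grid \emph{$(p,T)$-wired} if it has disjoint subsets
$P_0,P_1$, each with at least $p$ points, with the following property. Any
point of $P_0$ and any point of $P_1$ are the ends of a clean path with $T$
points that meets $P_0\cup P_1$ only in its ends.

\begin{lemma}\label{lem:wire}
If $X$ is $(p,T)$-wired and $Y$ is a set of size $c$ with $2\le c\le p$,
then $X\times Y$ is $(pc/6,\,cT)$-wired.
\end{lemma}

\begin{proof}
Choose distinct points $q_1,\dots,q_{c-1}$ with $q_t\in P_{t\bmod 2}$. This
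uses at most $c/2$ points of each set, so the sets $Q_0\subseteq P_0$ and
$Q_1\subseteq P_1$ of unused points have size at least $p/2$. Partition $Y$
into sets $Y_0,Y_1$ of size at least $c/3$, and put
\[
 P_0'=Q_0\times Y_0,\qquad P_1'=Q_{c\bmod 2}\times Y_1 .
\]
These sets are disjoint, and each has at least $pc/6$ points.

Let $(q_0,\eta_1)\in P_0'$ and $(q_c,\eta_c)\in P_1'$. List the other
elements of $Y$ as $\eta_2,\dots,\eta_{c-1}$. For $t=1,\dots,c$, one of
$q_{t-1},q_t$ lies in $P_0$ and the other lies in $P_1$. Take the path from
$q_{t-1}$ to $q_t$ given by the hypothesis, and place it in the layer
$X\times\{\eta_t\}$. The concatenation of these $c$ paths has $cT$ points.

The line through a step within a layer stays in that layer, so it contains
no third point of the path. The step from layer $t$ to layer $t+1$ lies on
the line $\{q_t\}\times Y$. No other layer uses $q_t$, because $q_t$ belongs
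to $P_0\cup P_1$ and is not an end of the path in any other layer. The
concatenation is therefore clean. Finally, its only points in
$(Q_0\cup Q_1)\times Y$ are its two ends.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $n_j=2^j+4j+11$, so that $n_0=12$. Choose $L\ge1$ with
$n_{L-1}<n\le n_L$. Then $L\le\log_2n+1$. Set
\[
 m_0=5,\qquad m_j=2^{j-1}+3\quad(1\le j<L),\qquad m_L=n-n_{L-1}-1 .
\]
The graph $G(m_0,\dots,m_L)$ has $n$ vertices, and
$0\le m_L\le 2^{L-1}+3$.

Any two points of the one-factor grid $X_0$ form a clean path, so $X_0$ is
$(d^4,2)$-wired. Since $6\le d^3$, Lemma~\ref{lem:wire} shows by induction
that $X_0\times\dots\times X_j$ is
\[
 \bigl(d^{\,2^j+3},\ 2d^{\,m_1+\dots+m_j}\bigr)\text{-wired}
 \qquad\text{for } 0\le j<L .
\]
Apply the lemma once more if $m_L>0$. If $m_L=0$, the last factor is a
single point and nothing more is needed. In both cases $X$ contains a clean
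path with
\[
 T=2d^{\,m_1+\dots+m_L}=2d^{\,n-12-L}\ge 2d^{\,n-13}/n^{\log_2 d}
\]
points, and $T\ge2$. Proposition~\ref{prop:chain} completes the proof.
\end{proof}

\section{The Upper Bound}

Throughout this section $H$ is the complement of $G$, and implied constants
depend only on $d$. By Lemma~\ref{lem:prox}, the following result completes
the proof of Theorem~\ref{thm:main}.

\begin{thm}\label{thm:upper}
For every graph $G$ on $n\ge16$ variables with $d$ levels,
\[
 \ln\kappa(A_G)=O\bigl(d^n/n^{\log_2 d}\bigr).
\]
\end{thm}

We will repeatedly delete a vertex of largest degree from $H$, as in the
Kleitman--Winston method for counting independent sets \cite{KW}. If the
number of nonisolated vertices drops much faster than by halving, then $A_G$
is block diagonal apart from a small set of rows. Otherwise the process
lasts about $\log_2n$ steps, and a determinant estimate suffices. We begin
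with that estimate.

Set $\theta=8/9$. A \emph{bundle} is a nonempty set of $0/1$ rows with
pairwise disjoint supports. If the rows of a matrix are partitioned into
bundles of sizes $r_1,r_2,\dots$, we call the matrix \emph{bundled}, with
\emph{weight}
\[
 Z=\Bigl(\sum_i r_i^\theta\Bigr)^{1/\theta}.
\]

\begin{lemma}\label{lem:det}
A bundled matrix of weight $Z$ has at most $Z$ rows, and all its minors have
absolute value at most $e^{2Z}$.
\end{lemma}

\begin{proof}
We may assume that there is at least one row. Each $r_i$ is at most $Z$, so
$\sum r_i/Z\le\sum(r_i/Z)^\theta=1$. This bounds the number of rows.
Multiply the rows of the $i$th bundle by $\sqrt{r_i/Z}\le1$. Every column
now has Euclidean length at most $1$, so by Hadamard's inequality every
minor has absolute value at most $1$. The logarithm of the absolute value of
a nonzero minor of the original matrix is therefore at most
\[
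 \sum_i\frac{r_i}{2}\ln\frac{Z}{r_i}
 \le\frac{9}{2e}\sum_i r_i\Bigl(\frac{Z}{r_i}\Bigr)^{1/9}
 =\frac{9}{2e}\,Z\le 2Z,
\]
where we used $\ln t\le(9/e)\,t^{1/9}$.
\end{proof}

The next lemma is a version for circuits of the argument used to bound
Graver complexity in \cite{SS,HSu}.

\begin{lemma}\label{lem:stack}
Let $A$ consist of the rows of an integer matrix $B$ together with the rows
of a bundled matrix $E$ of weight at most $Z$. Then
\[
 \ln\kappa(A)\le(Z+1)\ln\kappa(B)+3Z .
\]
In particular, $\ln\kappa(E)\le3Z$.
\end{lemma}

\begin{proof}
Let $z$ be a circuit of $A$. The vectors of $\ker B$ supported inside the
support of $z$ form a subspace, and this subspace has a basis
$g_1,\dots,g_k$ of circuits of $B$. Its intersection with $\ker E$ is the
line spanned by $z$. The matrix with columns $Eg_1,\dots,Eg_k$ therefore has
rank $k-1$, and so $k\le Z+1$.

Choose $k-1$ rows $E'$ of $E$ for which this rank is attained. By Cramer's
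rule, with suitable signs, the integers
$\lambda_i=\pm\det(E'g_j)_{j\ne i}$ give a nonzero integer vector
$\sum\lambda_ig_i$ in $\ker E$. This vector is an integer multiple of $z$.
Expanding each determinant multilinearly in its columns and using
Lemma~\ref{lem:det}, we get $|\lambda_i|\le\kappa(B)^{k-1}e^{2Z}$. Hence
$\|z\|_1\le k\,\kappa(B)^ke^{2Z}$, and $k\le Z+1\le e^Z$. For the last
assertion, let $B$ have no rows.
\end{proof}

Call a row $\chi_{Q,a}$ \emph{basic} if no entry of $a$ is zero. For any
variable, the indicator of level $0$ is $1$ minus the sum of the indicators
of the other levels. So each $\chi_{Q,a}$ is a linear combination of basic
rows whose cliques are contained in $Q$.

\begin{lemma}\label{lem:match}
Let $U\subseteq V$, and let $\nu$ be the size of a largest matching in
$H[U]$. There is a bundled matrix $E(U)$ of weight at most
$d^{\,|U|-\nu/5}$ whose rows have the form $\chi_{Q,a}$ with $Q\subseteq U$
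and span all rows of this form.
\end{lemma}

\begin{proof}
Let $C$ be the set of the $2\nu$ matched vertices. Then $K=U\setminus C$ is
a clique of $G$. For a clique $Q\subseteq C$, let $K_Q$ be the set of
vertices in $K$ that are adjacent in $G$ to all of $Q$. For each basic row
$\chi_{Q,a}$ with $Q\subseteq C$, form the bundle
\[
 \{\chi_{Q\cup K_Q,\,(a,a')} : a'\in D^{K_Q}\}.
\]
If $Q'\subseteq U$ is a clique and $Q=Q'\cap C$, then
$Q'\cap K\subseteq K_Q$. So every basic row on $Q'$ is a sum of rows from
one of these bundles, and the bundles have the required span.

A clique contains at most one end of each matching edge. There are thus at
most $(2d-1)^\nu$ bundles, each of size at most $d^{\,|U|-2\nu}$. We have
$2d-1\le d^{8/5}$ for $d\ge2$, because the convex function $t^{8/5}-2t+1$
vanishes at $1$ and is positive at $2$. The weight is therefore at most
$d^{\,9\nu/5}d^{\,|U|-2\nu}$.
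\end{proof}

Taking $U=V$ and applying Lemma~\ref{lem:stack}, we find that every graph
satisfies
\begin{equation}\label{eq:crude}
 \ln\kappa(A_G)\le3d^{\,n-\nu/5}\le3d^n,
\end{equation}
where $\nu$ is the matching number of $H$.

Now let $s_1,\dots,s_i$ be distinct vertices, with $i\ge0$. We use the
following notation.
\begin{itemize}
\item $H_j=H-\{s_1,\dots,s_j\}$, and $\beta_j$ is the number of nonisolated
vertices of $H_j$.
\item $\delta_j$ is the degree of $s_j$ in $H_{j-1}$.
\item $U_j$ is the set of vertices of $H_j$ that are adjacent to $s_j$ in
$G$, so $|U_j|=n-j-\delta_j$.
\item $\nu_j$ is the matching number of $H[U_j]$, and
$h_j=\delta_j+\nu_j/5$.
\end{itemize}
Deleting $s_j$ can isolate only its neighbors in $H_{j-1}$, so
\begin{equation}\label{eq:drop}
 \delta_j\ge\beta_{j-1}-\beta_j-1 .
\end{equation}

\begin{lemma}\label{lem:peel}
Define $Z\ge0$ by $Z^\theta=(d-1)\sum_{j=1}^i d^{\,\theta(n-j-h_j)}$. Then
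\begin{align}
 \ln\kappa(A_G)&\le 3(2Z+1)\,d^{\,\beta_i},\label{eq:blocks}\\
 \ln\kappa(A_G)&\le 3\bigl(Z^\theta+d^{\,\theta(n-i)}\bigr)^{1/\theta}.
 \label{eq:noblocks}
\end{align}
\end{lemma}

\begin{proof}
Put $S=\{s_1,\dots,s_i\}$. For each $j\le i$ and each nonzero level $l$,
multiply the rows of $E(U_j)$ entrywise by the indicator of the cells in
which $s_j$ has level $l$. The results are rows of $A_G$, and together they
form a bundled matrix $E$ of weight at most $Z$. If a clique meets $S$ and
$s_j$ is its first vertex in $S$, then the clique lies in
$\{s_j\}\cup U_j$. Hence the rows of $E$ span all basic rows whose cliques
meet $S$.

Adding the rows of $E(V\setminus S)$ gives a bundled matrix with the same
row space as $A_G$. The last assertion of Lemma~\ref{lem:stack} now yields
\eqref{eq:noblocks}.

Alternatively, we obtain this row space by adding to $E$ the matrix $B$ of
margins on the maximal cliques of $G-S$. Let $K$ and $W$ be the sets of
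isolated and nonisolated vertices of $H_i$. Each of these cliques is the
union of $K$ and a maximal clique of $G[W]$. So $B$ is block diagonal, with
one block for each element of $D^K$. Each block has the same row space as
the matrix obtained from $A_{G[W]}$ by repeating every column $d^i$ times.

A circuit of $B$ lies in a single block. If it uses two copies of the same
column, then it is a difference of two unit vectors. Otherwise it is a copy
of a circuit of $A_{G[W]}$. Applying \eqref{eq:crude} to $G[W]$ gives
$\ln\kappa(B)\le\max\{\ln2,\,3d^{\,\beta_i}\}=3d^{\,\beta_i}$. Now
Lemma~\ref{lem:stack} yields \eqref{eq:blocks}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $L=\lfloor\log_2n\rfloor-4\ge0$. It suffices to show that
$\ln\kappa(A_G)=O(d^{\,n-L})$. For integers $k\ge0$, define the thresholds
$\tau_k=2^{k+3}-6k$. They satisfy
\[
 5\cdot2^k\le\tau_k\le8\cdot2^k,\qquad \tau_{k+1}-2\tau_k=6k-6 .
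\]
We also use the absolute constant
\[
 C_0=\max_{k\ge0}\Bigl(2k+8\cdot2^{k/3}-\tfrac12\,2^{k/2}\Bigr)\ge6 .
\]

Choose $s_1,s_2,\dots$ in turn, with $s_j$ a vertex of largest degree in
$H_{j-1}$. Stop at the first $i\ge0$ for which either
$\beta_i\le\tau_{L-i}$ or $i=L$. For $1\le j\le i$ we then have
$\beta_{j-1}>\tau_{L-j+1}$, and $\delta_1\ge\dots\ge\delta_i\ge1$.

The vertex $s_j$, its $\delta_j$ neighbors, and the $2\nu_j$ ends of a
largest matching in $H[U_j]$ together meet every edge of $H_{j-1}$. Each of
them has degree at most $\delta_j$ in that graph. Therefore
\[
 \beta_{j-1}\le(\delta_j+1+2\nu_j)(\delta_j+1)\le 10h_j\cdot2h_j .
\]
Since $\beta_{j-1}\ge10\cdot2^{L-j}$, we obtain
\begin{equation}\label{eq:h}
 h_j\ge\tfrac12\,2^{(L-j)/2}\qquad(1\le j\le i).
\end{equation}

\emph{Case 1: $\beta_i\le\tau_{L-i}$.}
We claim that
\begin{equation}\label{eq:claim}
 h_j-\beta_i\ge2(L-j)-C_0\qquad(1\le j\le i).
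\end{equation}
Write $k=L-j$ and $\ell=L-i$. If $k\le3\ell$, then \eqref{eq:drop} and
$h_j\ge\delta_i$ give
\[
 h_j-\beta_i\ge\beta_{i-1}-1-2\beta_i\ge\tau_{\ell+1}-2\tau_\ell
 =6\ell-6\ge2k-C_0 .
\]
If $k>3\ell$, then $\beta_i\le8\cdot2^\ell\le8\cdot2^{k/3}$, and
\eqref{eq:claim} follows from \eqref{eq:h} and the definition of $C_0$.
This proves the claim.

By \eqref{eq:claim},
\[
 n-j-h_j\le(n-L-\beta_i+C_0)-(L-j).
\]
Summing a geometric series gives $Z=O(d^{\,n-L-\beta_i})$ in
Lemma~\ref{lem:peel}. This also holds when $i=0$, since then $Z=0$.
Moreover, $\beta_i\le2^{L+3}\le n/2\le n-L$. So \eqref{eq:blocks} gives
$\ln\kappa(A_G)=O(d^{\,n-L})$.

\emph{Case 2: $\beta_i>\tau_{L-i}$.}
Here $i=L$. By \eqref{eq:h} we have $h_j\ge2(L-j)-C_0$, and the same
summation gives $Z=O(d^{\,n-L})$. So \eqref{eq:noblocks} gives
$\ln\kappa(A_G)=O(d^{\,n-L})$.
\end{proof}

The same lemmas restrict the shape of the extremal graphs.

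\begin{prop}\label{prop:clique}
If the largest clique of $G$ has $n-k$ vertices, then
\[
 \ln\kappa(A_G)=O\bigl(d^{\,n-\max\{k/10,\ n/2^{k+1}\}}\bigr).
\]
\end{prop}

\begin{proof}
The vertices missed by a largest matching of $H$ form a clique of $G$. So
this matching has at least $k/2$ edges, and \eqref{eq:crude} gives the bound
$3d^{\,n-k/10}$.

Put $\rho=n/2^{k+1}$. Order the vertices outside a largest clique as
$s_1,\dots,s_k$, each time choosing, among those that remain, one of largest
degree in $H_{j-1}$. Then $\delta_1\ge\dots\ge\delta_k$ and $\beta_k=0$. Let
$i$ be the least index with $\beta_i\le\rho(2^{k-i}-1)$. Then
$\beta_i\le n/2\le n-\rho$. If $i\ge1$, minimality gives
$\beta_{i-1}>2\beta_i+\rho$, so by \eqref{eq:drop} we have
$h_j\ge\delta_i\ge\beta_i+\rho-1$ for all $j\le i$. Thus
$Z=O(d^{\,n-\beta_i-\rho})$ in all cases, and \eqref{eq:blocks} gives the
bound $O(d^{\,n-\rho})$.
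\end{proof}

Consequently, in any sequence of graphical models that attains the order of
growth in Theorem~\ref{thm:main}, the largest released margin omits
$\Theta(\log n)$ variables.

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:main} can be read as saying how small a table with a large
gap can be. As $M\to\infty$, the least number of binary variables on which
some graphical model has gap at least $M$ is
\[
 \log_2\log_2M+\log_2\log_2\log_2M+O(1).
\]
The error is also large relative to the sample size. The table in
Proposition~\ref{prop:chain} has total count $12(2^T-1)-2$, so each linear
programming bound misses the true value by more than a twelfth of the
sample. An initial segment of a clean path is clean, so the same graph
exhibits this behavior for every smaller $T$ as well.

Lemma~\ref{lem:stack} also shows why the tables of \cite{DO1,DO2} fall short
of the maximum. Consider $3\times r\times c$ tables with all two-way margins
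fixed, where $r\le c$. Let $B$ compute the two margins that involve the last
variable. Its circuits are cycles in $3\times r$ slices, so $\kappa(B)\le6$.
The remaining margin is a single bundle of weight $3r$. The circuits of the
whole model therefore have norm $2^{O(r)}$. If the table has at most $2^n$
cells, then $r\le2^{n/2}$, and the proof of Lemma~\ref{lem:prox} bounds its
gaps and degrees by $2^{O(2^{n/2})}$.

Our results concern the worst case. The margins we use have high dimension
and many zeros, and we do not address how often large gaps occur, a question
studied by O'Shea \cite{O} for the models of \cite{Su}. The constants in
Theorem~\ref{thm:main} are also far apart. Since the number of switches is
an integer close to $\log_2n$, it would be interesting to know, for binary
variables, whether $n2^{-n}\log_2\Phi(n)$ converges or oscillates with the
fractional part of $\log_2n$.

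\end{document}
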